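# Selective Prediction with Non-contiguous Evaluation Times

Claude

*Autonomous unpublished manuscript*

## Abstract

In selective prediction, a forecaster reads an arbitrary sequence of $n$ numbers in $[0,1]$, stops when it likes, and predicts the average of some unseen entries. Existing results require these entries to be consecutive, and the optimal squared error is then $\Theta(1/\log n)$. Drucker raised the question of what happens when other sets of future times are allowed. We answer this question. The minimax squared error is $(\pi^2/12+o(1))/\ln^2 n$, and it is asymptotically three times larger if the times must be chosen before the data are seen. Furthermore, accuracy $\epsilon$ with probability $1-\delta$ needs a sequence of length $(1/\delta)^{\Theta(1/\epsilon)}$, whereas the known bound for consecutive entries is exponential in $1/\delta$. Our forecasters space their evaluation times geometrically, which turns the error into a Hilbert transform of the data.

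## 1 Introduction

Consider a forecaster who reads $x_1,\dots,x_n\in[0,1]$ in order and must make one prediction about entries it has not yet seen. No statistical assumption is made on the sequence. Drucker [3] showed that accurate prediction is still possible if the forecaster chooses a stopping time $t$ and a length $w$, and predicts the average of $x_{t+1},\dots,x_{t+w}$. His forecaster has expected squared error $O(1/\log n)$. It is accurate to within $\epsilon$ with probability $1-\delta$ for a sequence length $n=2^{O(1/(\delta\epsilon^2))}$.

However, a prediction need not be evaluated on consecutive days. A deployed model may be audited after a day, a week and a month, and follow-up visits in a medical study are often scheduled in the same way. Drucker closed his paper by asking whether the sequence length can be made much smaller, and what can be done with sets other than intervals. To our knowledge, no better guarantee has been given for general sets.

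In this paper, we determine the optimal error when the forecaster may choose any set of future times.

**Related Work:** Qiao and Valiant [9] proved that $\Omega(1/\log n)$ is unavoidable for intervals. They also predicted the empirical distribution of an interval to within $O(1/\sqrt{\log n})$ in earth mover's distance, and later studied model selection in this setting [10]. Liu and Qiao [7] restricted the permitted stopping times, and gave instances with arbitrarily many such times on which the error stays constant. The upper bounds in these works, like the local repetition lemma of [4], look for one time scale at which the sequence is stable. Our forecasters use almost all scales at once. Chen, Valiant and Valiant [2] allow general sample and target sets, but they optimize the estimator for a given distribution of these sets. Here the distribution is itself optimized.

The Hilbert matrix has been used to obtain tight logarithmic bounds on the margin of thresholds [5] and on the discrepancy of greater-than [11]. Our proofs also use several classical ideas: the law of the conjugate function of an indicator [13], the Calderón–Zygmund decomposition [12], and Bourgain's embedding of martingales at separated frequencies [1]. Our hard sequences for adaptive forecasters are dead leaves processes [8]. One of them uses the square-root amplitude profile of [9].

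**Contributions:** We present our forecasters in Section 3 and state their guarantees in Section 4. We find the minimax squared error together with its leading constant. For non-adaptive forecasters, we find the leading constant for every power loss of exponent at least one. We also determine the logarithm of the necessary sequence length up to a constant factor, jointly in $\epsilon$ and $\delta$.

## 2 Background

In this section, we define the game and a relaxation used in all proofs. Throughout, $L=\ln n$ and $[n]=\{1,\dots,n\}$.

### 2.1 Problem Setting

An adversary fixes $x\in[0,1]^n$. A randomized forecaster must stop at some $t\in\{0,\dots,n-1\}$, having seen $x_1,\dots,x_t$. It then outputs a nonempty set $S\subseteq\{t+1,\dots,n\}$ and a forecast $\hat\mu\in[0,1]$. Its error is
$$\Delta=\frac1{|S|}\sum_{s\in S}x_s-\hat\mu .$$
Following [10], we call a forecaster *non-adaptive* if it draws $t$ and $S$ before reading any data. Its forecast may still be any function of the entries it reads.

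For $q\ge1$, let $R_q(n)=\inf\sup_x\mathbb E|\Delta|^q$, where the infimum is over all forecasters. Let $R_q^{\rm na}(n)$ be the same quantity for non-adaptive forecasters. Let $n^*(\epsilon,\delta)$ be the least $n$ for which some forecaster has $\Pr(|\Delta|>\epsilon)\le\delta$ on every $x$.

### 2.2 Weighted Forecasters

A *weighted* forecaster outputs a probability vector $\nu$ on $\{t+1,\dots,n\}$ in place of $S$, and its error is $\langle\nu,x\rangle-\hat\mu$. Sets are a special case, and all our lower bounds hold for weighted forecasters. The following lemma gives the converse reduction. Its proof is in Appendix D.

**Lemma 1.** *A weighted forecaster for length $\lfloor n/k\rfloor$ yields a forecaster for length $n$ with $|S|=k$ and error $\Delta'+\zeta$. Here $\Delta'$ is the weighted forecaster's error on the averages of consecutive blocks of length $k$, and $\Pr(|\zeta|>y)\le2e^{-2ky^2}$. Non-adaptivity is preserved.*

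We always take $k=\lceil L^3\rceil$. Then $\ln\lfloor n/k\rfloor=(1-o(1))L$ and $\|\zeta\|_q=o(1/L)$ for each fixed $q$. By Minkowski's inequality, it suffices to prove our moment upper bounds for weighted forecasters.

## 3 Algorithms

In this section, we describe a non-adaptive forecaster and an adaptive one.

Both start from the same observation. Give weight $1/l$ to $x_{t+l}$, and predict the weighted sum by its mirror image in the past. The weights have total mass about $L$. The difference $\sum_l(x_{t+l}-x_{t-l})/l$ is a discrete Hilbert transform, so its mean square over $t$ is $O(1)$. After normalization, the squared error is $O(1/L^2)$. Algorithm 1 treats the two ends of the sequence in a way that preserves the sharp constant.

> **Algorithm 1: Hilbert forecaster (weighted form, $n$ large)**
>
> 1. Draw $\phi$ uniformly from $[1/L,\ \pi-1/L]$.
> 2. Let $c(\psi)=\ln\left|\dfrac{\sin((\phi+\psi)/2)}{\sin((\phi-\psi)/2)}\right|$ and $C_j=c(j\pi/n)$ for $j=0,\dots,n$.
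> 3. Stop at an index $t$ that maximizes $C_t$.
> 4. Output $\nu_j=(C_{j-1}-C_j)/C_t$ for $j>t$, and $\hat\mu=\sum_{j\le t}(C_j-C_{j-1})x_j/C_t$.

We have $C_0=C_n=0$ and $c'(\psi)=\sin\phi/(\cos\psi-\cos\phi)$. Thus $C_j$ first increases and then decreases, and both families of coefficients are probability vectors. At the grid point nearest to $\phi$, the ratio in step 2 is at least $\sin(1/(2L))/(\pi/(4n))$. Therefore
$$\Delta=\frac{V(\phi)}{C_t},\qquad V(\phi)=\sum_{j=1}^n(C_{j-1}-C_j)x_j,\qquad C_t\ge\ln\frac n{3L}.\tag{1}$$

The adaptive forecaster is first defined for a known distribution of $x$. It stops as soon as some weight vector has conditional variance below a threshold slightly above $\pi^2/(12L^2)$, and it predicts the conditional mean. The main work is to show that such a time occurs with high probability under every distribution. The minimax theorem then gives one forecaster for all sequences. This forecaster is not explicit, and we make no claim about its running time.

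## 4 Theoretical Analysis

In this section, we state the results. The first gives the value of the game.

**Theorem 2.** *As $n\to\infty$,*
$$R_2(n)=\left(\frac{\pi^2}{12}+o(1)\right)\frac1{\ln^2n}.$$

We prove this theorem in Appendix A. The optimal error has the order of the square of the optimal error for intervals. The forecaster uses only $\lceil L^3\rceil$ evaluation times. Order $L^2$ times are necessary, since independent fair bits force squared error $1/(4k)$ on sets of size at most $k$.

Next, let $Z$ have the hyperbolic secant density $1/(\pi\cosh z)$.

**Theorem 3.** *For every fixed $q\ge1$,*
$$R^{\rm na}_q(n)=\frac{\mathbb E|Z|^q+o(1)}{\ln^qn}.$$
*Algorithm 1, combined with Lemma 1, attains this bound for every $q$.*

We prove this theorem in Appendix B. Since $\mathbb EZ^2=\pi^2/4$, adaptivity reduces the squared error by an asymptotic factor of exactly three.

**Theorem 4.**

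*(I) For all large $n$, all $x$ and all $\epsilon\in(0,1]$, Algorithm 1 combined with Lemma 1 satisfies*
$$\Pr(|\Delta|>\epsilon)\le21\,n^{-(1-o(1))\epsilon},$$
*where the $o(1)$ term depends only on $n$.*

*(II) For every $n$, every $\epsilon\in(0,1/32)$ and every forecaster, some binary sequence gives*
$$\Pr(|\Delta|>\epsilon)\ge\frac{(en)^{-64\epsilon}}{128}.$$

*Consequently, $n^*(\epsilon,\delta)=(1/\delta)^{\Theta(1/\epsilon)}$ for $\epsilon<1/32$ and $\delta\le1/256$.*

We prove this theorem in Appendix C. For fixed accuracy, a sequence length polynomial in $1/\delta$ suffices. No choice of sets gives a length polynomial in $1/\epsilon$.

Finally, the results extend to the settings of [7] and [9].

**Corollary 5.**

*(I) If the forecaster may stop only at times in a given set $\mathcal T\subseteq\{0,\dots,n-1\}$, the error bounds of Theorems 2–4 hold with $|\mathcal T|$ in place of $n$.*

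*(II) A non-adaptive forecaster can predict the empirical distribution of $(x_s)_{s\in S}$ with expected earth mover's error at most $(\mathbb E|Z|+o(1))/\ln n$.*

The proof is in Appendix D. Part (I) shows that the positions of the permitted times, which can force a constant error for intervals, no longer affect the rate.

## 5 Conclusion

We determined the minimax error of selective prediction with arbitrary sets of evaluation times. Such sets reduce the squared error from order $1/\log n$ to order $1/\log^2n$, and make the required sequence length polynomial in $1/\delta$. Two questions remain: finding an efficient forecaster with the constant $\pi^2/12$, and finding the exact constant in the exponent of $n^*(\epsilon,\delta)$.

## References

[1] J. Bourgain. Some remarks on Banach spaces in which martingale difference sequences are unconditional. *Arkiv för Matematik*, 21, 1983.

[2] J. Y. Chen, G. Valiant, and P. Valiant. Worst-case analysis for randomly collected data. *NeurIPS*, 2020.

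[3] A. Drucker. High-confidence predictions under adversarial uncertainty. *ACM Transactions on Computation Theory*, 5(3), 2013.

[4] U. Feige, T. Koren, and M. Tennenholtz. Chasing ghosts: Competing with stateful policies. *SIAM Journal on Computing*, 46(1), 2017.

[5] J. Forster, N. Schmitt, H. U. Simon, and T. Suttorp. Estimating the optimal margins of embeddings in Euclidean half spaces. *Machine Learning*, 51, 2003.

[6] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[7] L. Liu and M. Qiao. Online prediction with limited selectivity. arXiv:2508.09592, 2025.

[8] G. Matheron. Modèle séquentiel de partition aléatoire. Technical report, Centre de Morphologie Mathématique, 1968.

[9] M. Qiao and G. Valiant. A theory of selective prediction. *COLT*, 2019.

[10] M. Qiao and G. Valiant. Exponential weights algorithms for selective learning. *COLT*, 2021.

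[11] S. Srinivasan and A. Yehudayoff. The discrepancy of greater-than. Preprint, 2023.

[12] E. M. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970.

[13] E. M. Stein and G. Weiss. An extension of a theorem of Marcinkiewicz and some of its applications. *Journal of Mathematics and Mechanics*, 8, 1959.

## A Proof of Theorem 2

In this appendix, we rescale the data to $[-1,1]$. Squared errors are multiplied by four, so the constant to be proved is $\pi^2/3$.

### A.1 Upper Bound

All random sequences in this subsection take finitely many values. Fix $\eta\in(0,1/2]$ and set
$$\gamma=\eta^3,\qquad\beta=\eta^4,\qquad l_0=\lceil1/\beta\rceil,\qquad\kappa_l=\frac1{l+l_0}.$$
Constants in $O(\cdot)$ are absolute, and those in $O_\eta(\cdot)$ depend only on $\eta$.

For a finitely supported sequence $y$ on $\mathbb Z$, let $(Ty)_i=\sum_{l\ge1}\kappa_l(y_{i+l}-y_{i-l})$. For $0<\omega\le\pi$, the terms of $\sum_l\kappa_l\sin(l\omega)$ with $l\le\pi/\omega$ contribute at most $\pi$ in absolute value. By summation by parts, the others contribute at most $(\omega/\pi)/\sin(\omega/2)\le1$. Plancherel's theorem gives
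$$\|Ty\|_2\le2(\pi+1)\|y\|_2\le9\|y\|_2.\tag{2}$$

First, we prove a deterministic inequality, which is the source of the constant $\pi^2/3$. It uses a one-sided Calderón–Zygmund decomposition, written as a queue.

**Lemma 6.** *Let $Y_1,\dots,Y_B\in[0,1]$, and let $Y_i=0$ for all other $i$. Set $Q_i=0$ for $i\le0$, and*
$$Q_i=\max(0,Q_{i-1}+Y_i-\eta),\qquad D_i=Y_i+Q_{i-1}-Q_i,\qquad U_i=\sum_{l\ge1}\kappa_l(Y_{i+l}-D_{i-l}).$$
*Call $i$ quiet if $Q_i=0$. Let $M=\sum_iY_i$, and let $M_1$ be the sum of $Y_i$ over non-quiet $i$. Then at most $M_1/\eta$ indices are non-quiet, and*
$$\sum_{i\text{ quiet}}U_i^2\le\frac{\pi^2}3M_1+O(\sqrt\eta)M.$$

*Proof.* We have $0\le D_i\le\eta$ and $\sum_iD_i=M$. Thus $\|TD\|_2^2\le81\eta M$ by (2).

List the maximal runs of non-quiet indices in order. Let run $k$ be $s_k+1,\dots,s_k+b_k$, and let $\sigma_k$ be the sum of $Y$ over it. Within this run, $Q_{s_k+a}=\sum_{j=1}^aY_{s_k+j}-a\eta$. Hence
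$$Q_{s_k+a}\le\min(a,\sigma_k),\qquad\eta b_k<\sigma_k\le\eta(b_k+1).$$
Since $\sum_k\sigma_k=M_1$, the first claim follows.

For $d\ge0$, define
$$z_k(s_k-d)=\sum_{a=1}^{b_k}(\kappa_{d+a}-\kappa_{d+a+1})Q_{s_k+a},$$
and let $z_k(i)=0$ for $i>s_k$. The function $z_k$ is nonnegative, and it is nondecreasing on $i\le s_k$. For quiet $i$, summation by parts gives
$$U_i=(TD)_i+\sum_kz_k(i).$$

We bound each $z_k$ in two ways. Pointwise,
$$z_k(s_k-d)\le\int_0^\infty\frac{\min(v,\sigma_k)}{(v+d+1)^2}\,dv=\ln\Big(1+\frac{\sigma_k}{d+1}\Big).$$
Therefore
$$\sum_iz_k(i)^2\le\int_0^\infty\ln^2(1+\sigma_k/v)\,dv=\frac{\pi^2}3\sigma_k.$$
Also, with $\ell=1+\ln(1/\eta)$,
$$\sum_iz_k(i)=\sum_{a=1}^{b_k}\kappa_aQ_{s_k+a}\le\int_0^{\sigma_k/\eta}\min(1,\sigma_k/v)\,dv=\ell\sigma_k.$$
For $k<k'$, monotonicity now gives
$$\sum_iz_k(i)z_{k'}(i)\le\ell\sigma_kz_{k'}(s_k)\le\ell\eta\sum_{i=s_k}^{s_k+b_k}z_{k'}(i).$$
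The ranges in the last sum are disjoint for different $k$. Summing over $k<k'$ therefore gives at most $\ell^2\eta\sigma_{k'}$, and so
$$\Big\|\sum_kz_k\Big\|_2^2\le\Big(\frac{\pi^2}3+2\ell^2\eta\Big)M_1.$$
The lemma follows from the triangle inequality, $M_1\le M$ and $\ell^2\eta=O(\sqrt\eta)$. ∎

Next, we handle one range of scales. Divide a random sequence into $B$ equal consecutive parts with averages $\xi_1,\dots,\xi_B$. Let $\mathcal G_i$ be the history before part $i$, and let $\mu_i=\mathbb E[\xi_i\mid\mathcal G_i]$. Let $I$ be an independent uniform index in $[B]$. Then $m=\mathbb E\mu_I$ is the expected average of the sequence. Take $B$ large enough that $\Lambda_*=\ln B-2-\ln(l_0+1)$ is positive.

**Lemma 7.** *There are events $A_i\in\mathcal G_i$ and linear combinations $F_i$ of $\xi_{i+1},\dots,\xi_B$ with the following properties. The coefficients of $F_i$ are deterministic and nonnegative, with sum $\lambda_i\le1+\ln B$. Writing $A=A_I$ and $d_i=F_i-\mathbb E[F_i\mid\mathcal G_i]$, we have $\Pr(A)\ge\beta$ and*
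$$\mathbb E[d_I^2\mid A]\le\frac{\pi^2}3\big(\mathbb E[\mu_I^2\mid A]-m^2\big)+O(\gamma\sqrt\eta),\tag{3}$$
$$\mathbb E[\lambda_I\mid A]\ge\Lambda_*\Big(1-7\eta-\frac{\mathbb E[\,|\mu_I|\mid A]-|m|}\gamma\Big).\tag{4}$$

*Proof.* By symmetry, assume $m\ge0$. Set $a=m+\gamma$.

**Case 1:** $\Pr(|\mu_I|>a)\ge\beta$. Take $A_i=\{|\mu_i|>a\}$ and $F_i=0$. The right side of (3) is nonnegative and that of (4) is negative, so both hold.

**Case 2:** $\Pr(|\mu_I|>a)<\beta$. Clip $\mu_i$ to $[-a,a]$ to obtain $\tilde\mu_i$. Let $r_i=\mu_i-\tilde\mu_i$, extended by zero outside $[B]$. Then $\mathbb Er_I^2\le\mathbb E|r_I|\le\beta$. Set
$$c=2m+2\eta\le3,\qquad Y_i=(a-\tilde\mu_i)/c\in[0,1].$$
Let $A_i$ be the event that $i$ is quiet for $Y$. It belongs to $\mathcal G_i$. Let $F_i=\sum_{l=1}^{B-i}\kappa_l\xi_{i+l}$.

Write $y=\mathbb EY_I$ and $y_1=\mathbb E[Y_I1_{A^c}]$. We have $cy\le\gamma+\beta\le2\gamma$, so $y\le\eta^2$. Lemma 6 gives $\Pr(A^c)\le y_1/\eta\le\eta$. In particular, $\Pr(A)\ge\beta$ and $1/\Pr(A)\le1+2\eta\le2$. Using $a-cy=\mathbb E\tilde\mu_I\ge m-\beta$, we obtain
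$$\mathbb E[\mu_I\mid A]\ge a-(1+2\eta)c(y-y_1)-2\beta\ge m+cy_1-7\eta\gamma.\tag{5}$$

Up to a $\mathcal G_i$-measurable term, $F_i$ equals
$$-cU_i+(Tr)_i+\sum_{l=1}^{B-i}\kappa_l(\xi_{i+l}-\mu_{i+l}).$$
We evaluate these three terms at $i=I$. The second has second moment at most $81\beta$ by (2). The third is a sum of martingale differences, with second moment at most $\sum_l\kappa_l^2\le\beta$. Conditioning on $A$ at most doubles these bounds. For the first term, Lemma 6 gives
$$\mathbb E[c^2U_I^2\mid A]\le(1+2\eta)c^2\Big(\frac{\pi^2}3y_1+O(\sqrt\eta)y\Big)\le\frac{\pi^2}3\cdot2m\,cy_1+O(\gamma\sqrt\eta).$$
This quantity is $O(\gamma)$, so the cross terms are $O(\sqrt{\gamma\beta})=O(\gamma\sqrt\eta)$. Since $A_i\in\mathcal G_i$ and the conditional mean is the best predictor,
$$\mathbb E[d_I^2\mid A]\le\frac{\pi^2}3\cdot2m\,cy_1+O(\gamma\sqrt\eta).$$
Now (3) follows from (5) and $\mu_I^2-m^2\ge2m(\mu_I-m)$.

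Finally, $\lambda_i\ge\ln\frac{B-i+1}{l_0+1}$ and $\mathbb E\ln\frac B{B-I+1}\le1$. Hence $\mathbb E[\lambda_I\mid A]\ge\Lambda_*$. By (5), the factor multiplying $\Lambda_*$ in (4) is at most one. ∎

Next, we combine many ranges of scales, so that (3) and (4) telescope. A *plan* for a random sequence of length $N$ assigns to each $t\in\{0,\dots,N-1\}$ a number $w_t\ge0$ and a nonnegative vector $\nu^t$ supported on $(t,N]$. Both are functions of $x_1,\dots,x_t$. We write
$$\mathbb E_wf=\frac1N\sum_t\mathbb E[w_tf_t]$$
and require $\mathbb E_w1=1$. Let
$$\Lambda_t=\|\nu^t\|_1,\qquad\Delta_t=\langle\nu^t,x\rangle-\mathbb E[\langle\nu^t,x\rangle\mid x_{\le t}].$$
Set $J=\lceil\eta^{-13/4}\rceil$, $B'=\lceil\ln^5B\rceil$ and $N_j=(BB')^j$.

**Lemma 8.** *Let $B$ be sufficiently large in terms of $\eta$, and let $0\le j\le J$. Every random sequence of length $N_j$ with expected average $m$ has a plan with $w_t\le\beta^{-j}$, $\Lambda_t\le j(1+\ln B)$, and*
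$$\mathbb E_w\Delta^2\le\frac{\pi^2}3(1-m^2)+C_0j\gamma\sqrt\eta,\qquad
\mathbb E_w\Lambda\ge\Lambda_*\Big((1-7\eta)j-\frac{1-|m|}\gamma\Big).$$
*Here $C_0$ is the absolute constant in (3) plus one.*

*Proof.* For $j=0$, take $w_0=1$ and $\nu^0=0$.

For the step from $j$ to $j+1$, apply Lemma 7 and divide each part into $B'$ cells of length $N_j$. Apply the induction hypothesis to the conditional law of each cell given the history before it. Denote the resulting quantities by primes.

When $t+1$ lies in part $i$, set $w_t=1_{A_i}w'_t/\Pr(A)$. Let $\nu^t$ be the weights of the cell's plan plus the weights that define $F_i$. The normalization and the two pointwise bounds follow directly.

Let $\operatorname{av}_i$ denote the average over these $t$. The variable $\Delta'_t+d_i$ differs from $\langle\nu^t,x\rangle$ by a function of $x_{\le t}$. Hence
$$\mathbb E_w\Delta^2\le\mathbb E\big[\operatorname{av}_I(w'\Delta'^2)+2d_I\operatorname{av}_I(w'\Delta')+d_I^2\operatorname{av}_I(w')\ \big|\ A\big].\tag{6}$$

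Let $m'$ be the expected average of a cell given the history before it. The mean of $m'$ over the cells of part $i$ has conditional expectation $\mu_i$ given $\mathcal G_i$. By Jensen's inequality and the induction hypothesis, the first term of (6) is at most
$$\frac{\pi^2}3\big(1-\mathbb E[\mu_I^2\mid A]\big)+C_0j\gamma\sqrt\eta.$$

The averages of $w'-1$ and $w'\Delta'$ over one cell are known at the end of that cell, and they have conditional mean zero at its start. They are bounded by $O_\eta(1)$ and $O_\eta(\ln B)$, respectively. Orthogonality across the $B'$ cells gives
$$\|\operatorname{av}_i(w')-1\|_2=O_\eta(1/\sqrt{B'}),\qquad\|\operatorname{av}_i(w'\Delta')\|_2=O_\eta(\ln B/\sqrt{B'}).$$
We also have $|d_i|=O(\ln B)$ and $\Pr(A)\ge\beta$. So the last two terms of (6) sum to
$$\mathbb E[d_I^2\mid A]+O_\eta(\ln^2B/\sqrt{B'}).$$
For large $B$, the remainder is at most $\gamma\sqrt\eta$. Applying (3) proves the first inequality.

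For the second, $\mathbb E_w\Lambda=\mathbb E[\operatorname{av}_I(w'\Lambda')+\lambda_I\mid A]$. Apply the induction hypothesis and Jensen's inequality for $|m'|$ to the first term, and (4) to the second. ∎

Finally, we turn plans into a forecaster. Fix $\theta\in(0,1)$ and let $s=\pi/\sqrt3+\theta<3$. Both $J\gamma\sqrt\eta$ and $1/(J\gamma)$ are $O(\eta^{1/4})$. For large $B$, the plan with $j=J$ therefore satisfies
$$\mathbb E_w\Delta^2\le\frac{\pi^2}3+O(\eta^{1/4}),\qquad\mathbb E_w\Lambda\ge\big(1-O(\eta^{1/4})\big)J\ln B.$$
Define
$$\Gamma_t=\frac{s\Lambda_t}{J\ln B}-\sqrt{\mathbb E[\Delta_t^2\mid x_{\le t}]}.$$
Fix $\eta$ small in terms of $\theta$. Jensen's inequality then gives $\mathbb E_w\Gamma\ge\theta/2$. Since $\Gamma_t\le6$ and $w_t\le\beta^{-J}$,
$$\Pr(\Gamma_t>0\text{ for some }t)\ge p_0:=\beta^J\theta/12.$$
The number $p_0$ depends neither on $B$ nor on the law of the sequence. When $\Gamma_t>0$, the probability vector $\nu^t/\Lambda_t$ gives conditional variance below $s^2/(J\ln B)^2$.

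Take the largest $B$ with $N_J\le n/\lceil L\rceil$. Then $J\ln B=(1-o(1))L$. Given any distribution of $x$, apply this construction in turn to the conditional laws of $\lceil L\rceil$ consecutive segments of length $N_J$. Stop at the first time with $\Gamma_t>0$ and predict the conditional mean. If no such time occurs, forecast arbitrarily at time $n-1$. The expected squared error is at most
$$\frac{s^2}{(J\ln B)^2}+4(1-p_0)^L=\frac{s^2+o(1)}{L^2}.$$

Now restrict the entries to a grid of mesh $1/n$. There are finitely many such sequences, and the risk vectors of randomized forecasters form a convex set. The minimax theorem gives one forecaster with error $(s^2+o(1))/L^2$ on every grid sequence. Rounding an arbitrary sequence to the grid changes any weighted average by at most $1/n$. Letting $\theta\to0$ proves the upper bound.

### A.2 Lower Bound

First, we define a family of random sequences. Let $\lambda$ be a finite measure on $(0,\infty)$ with bounded support. Draw a Poisson process of *patches* $(u,r,z)$ with intensity $du\,\lambda(dr)$ and independent uniform signs $z\in\{\pm1\}$. The patch is born at time $u$ and covers $(u,u+r]$. Let $x_s$ be the sign of the youngest patch covering $s$, or $+1$ if there is none.

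The probability that no patch born in $(s-v,s)$ covers $s$ is
$$\alpha(v)=e^{-h(v)},\qquad h(v)=\int\min(v,r)\,\lambda(dr).$$

Given $t$, call the patches born by time $t$ *old* and the others *new*. Whether the forecaster stops at $t$, and what it then outputs, depend only on the old patches and its own randomness. We condition on both and shift $t$ to $0$. The new patches keep their original law.

For this theorem, take $\lambda(dr)=\rho(r)\,dr/r^2$ on $-\sqrt L\le\ln r\le L+\sqrt L$, where
$$\rho(r)=\frac1{2(L+2\sqrt L-\ln r)}.$$
For $v$ in this range, splitting the integral at $r=v$ gives
$$h(v)=\frac12\ln\frac{L+3\sqrt L}{L+2\sqrt L-\ln v}+O(L^{-1/2}).$$
Fix $K>1$. Uniformly over $u\in[1/(K+1),n]$ and over $r,s$ within a factor $K+1$ of $u$, it follows that
$$2\rho(r)\alpha(u)\alpha(s)=\frac{1+o(1)}L.\tag{7}$$

Let $b(s)$ be the value that the old patches alone would give at a real time $s>0$. The number of jumps of $b$ is at most the number of patches covering the stopping time. For each fixed time, this number is Poisson with mean $h(\infty)\le\ln L$ for large $n$. Let $N=\lceil L/\sqrt{\ln L}\rceil$. The probability that it exceeds $N$ at one of the $n$ possible stopping times is at most $n(e\ln L/N)^N=o(1)$. It therefore suffices to bound the conditional error when $b$ has at most $N=o(L)$ jumps.

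Next, we construct a test variable that is correlated with every future entry. Call $u$ *calm* if $b$ is constant on $(u,(K+1)u]$, and denote that constant by $b_u$. For $u\in[1/(K+1),n]$ and $r/u\in[1/K,K]$, set
$$g(u,r,z)=\alpha(u)\ln(1+r/u)\times\begin{cases}z-b_u&\text{if $u$ is calm},\\2z&\text{otherwise}.\end{cases}$$
Set $g=0$ elsewhere. Let $G$ be the sum of $g$ over the new patches, minus its mean. Write
$$c_K=\int_{1/K}^K\frac{\ln^2(1+y)}{y^2}\,dy.$$

The variance of $G$ is the integral of $g^2$ against the intensity. Averaged over $z$, the square of the last factor of $g$ is $2$ for calm $u$ and $4$ otherwise. The non-calm $u$ have measure at most $N\ln(K+1)=o(L)$ with respect to $du/u$. The substitution $r=yu$ turns $du\,dr/r^2$ into $(du/u)(dy/y^2)$. Hence (7) gives
$$\mathbb EG^2=(1+o(1))c_K.\tag{8}$$

Now fix $s\in[n]$. Inserting a new patch $(u,r,z)$ that covers $s$ changes the expectation of $x_s$ by
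$$z\,\alpha(s-u)-b(s)\alpha(s).$$
Indeed, the inserted patch is visible with probability $\alpha(s-u)$, and the value it then replaces has mean $b(s)\alpha(s)/\alpha(s-u)$.

Multiply this change by the last factor of $g$ and average over $z$. The result is $\alpha(s-u)+\alpha(s)$ for calm $u$, and $2\alpha(s-u)$ otherwise. Both are at least $2\alpha(s)$.

By the Mecke equation [6, Theorem 4.1], $\mathbb E[Gx_s]$ is the integral, against the intensity, of $g$ times the expected change caused by the insertion. A patch with $r=yu$ covers $s$ when $s/(1+y)\le u<s$, and this range has measure $\ln(1+y)$ with respect to $du/u$. Thus (7) gives, uniformly in $s$,
$$\mathbb E[Gx_s]\ge(1-o(1))\frac{c_K}L.\tag{9}$$

Finally, $\mathbb EG=0$, so (9) also bounds $\mathbb E[G\Delta]$ from below for any weights and any forecast. By the Cauchy–Schwarz inequality and (8),
$$\mathbb E\Delta^2\ge(1-o(1))\frac{c_K}{L^2}.$$
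Averaging over the conditioning gives the same bound for the overall risk, and hence for some fixed sequence. Since $c_K\to\pi^2/3$ as $K\to\infty$, Theorem 2 follows. ∎

## B Proof of Theorem 3

Let $\tau_a$ be the exit time from $(0,\pi)$ of a Brownian motion started at $a$, and let $N$ be an independent standard Gaussian variable. The identity $\mathbb Ee^{-\omega^2\tau_{\pi/2}/2}=1/\cosh(\pi\omega/2)$ shows that $\sqrt{\tau_{\pi/2}}\,N$ has the law of $Z$.

### B.1 Upper Bound

The following is a classical type of estimate for conjugate functions (compare [13]). We include its proof.

**Lemma 9.** *Let $\Phi\ge0$ be even, convex and of polynomial growth. For every $x\in[0,1]^n$, the function $V$ in (1) satisfies*
$$\frac1\pi\int_0^\pi\Phi(V(\phi))\,d\phi\le\mathbb E\Phi(Z).$$

*Proof.* If $x$ is constant, then $V=0$ and the claim is clear. Otherwise, let $X(\psi)=x_j$ for $(j-1)\pi/n<|\psi|<j\pi/n$, and define on the unit disc
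$$F(\zeta)=\frac12\int_{-\pi}^\pi\frac{e^{i\psi}+\zeta}{e^{i\psi}-\zeta}X(\psi)\,d\psi.$$
The real part of $F$ is $\pi$ times the Poisson integral of $X$, so it lies in $(0,\pi)$. Also, $F(0)$ is real. Away from the jumps of $X$, the radial limit of $\operatorname{Im}F$ at $e^{i\phi}$ is
$$\mathrm{p.v.}\int_0^\pi\frac12\Big(\cot\frac{\phi-\psi}2+\cot\frac{\phi+\psi}2\Big)X(\psi)\,d\psi=\mathrm{p.v.}\int_0^\pi c'(\psi)X(\psi)\,d\psi=-V(\phi).$$
This limit is odd in $\phi$.

On the strip $0<a<\pi$, let $U(a+iy)=\mathbb E\Phi(y+\sqrt{\tau_a}N)$. This is the mean of a boundary function at the exit point of planar Brownian motion, so $U$ is harmonic. Jensen's inequality gives $U(a+iy)\ge\Phi(y)$. Since $U$ is harmonic and convex in $y$, it is concave in $a$. It is also symmetric about $a=\pi/2$, so $U(a)\le U(\pi/2)=\mathbb E\Phi(Z)$.

For $\varrho<1$, the mean value property of $U\circ F$ now gives
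$$\frac1{2\pi}\int_{-\pi}^\pi\Phi\big(\operatorname{Im}F(\varrho e^{i\phi})\big)\,d\phi\le U(F(0))\le\mathbb E\Phi(Z).$$
Let $\varrho\to1$ and apply Fatou's lemma. ∎

The density of $\phi$ in Algorithm 1 is at most $(1+o(1))/\pi$. Lemma 9 with $\Phi(y)=|y|^q$, together with (1), proves the upper bound.

### B.2 Lower Bound

Fix an even, convex, Lipschitz function $\Phi$ with $0\le\Phi(y)\le|y|^q$. For a measurable, stationary, mean-square continuous process $X$ on $\mathbb R$, let
$$H_{a,b}X=\int_a^b\frac{X(v)-X(-v)}v\,dv.$$
Its spectral multiplier $2i\int_a^b\sin(\omega v)\,dv/v$ converges boundedly to $i\pi\operatorname{sgn}\omega$ as $a\to0$ and $b\to\infty$. Hence $H_{a,b}X$ has a mean-square limit $HX$, and
$$\|HX\|_2\le\pi\|X(0)\|_2.\tag{10}$$
Let $\mathcal F$ be a $\sigma$-field that determines $X(v)$ for all $v\le0$. Define
$$\mathcal R(X)=\inf_P\mathbb E\Phi(HX-P),$$
where $P$ ranges over $\mathcal F$-measurable variables.

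First, we show that a random change of time scale turns any fixed weights into those of the Hilbert transform.

**Lemma 10.** *If $X$ takes values in $[0,1]$, then $\liminf_nL^qR^{\rm na}_q(n)\ge\mathcal R(X)$. The same holds for non-adaptive weighted forecasters.*

*Proof.* Draw $u$ uniformly from $[-\sqrt L,L+\sqrt L]$ and set $x_s=X(se^{-u})$. Fix the forecaster's randomness. Then $t$ and $\nu$ are fixed, and the forecast is a function $f(x_1,\dots,x_t)$. By stationarity, the error given $u$ has the law of
$$\Delta_u=\sum_{l\ge1}\nu_{t+l}X(le^{-u})-f\big(X((1-t)e^{-u}),\dots,X(0)\big).$$
Integrating over the range of $u$ gives
$$\int\Delta_u\,du=\sum_l\nu_{t+l}H_{a_l,b_l}X-P,\qquad a_l=le^{-L-\sqrt L},\quad b_l=le^{\sqrt L},$$
for some $\mathcal F$-measurable $P$. Since $a_l\le e^{-\sqrt L}$ and $b_l\ge e^{\sqrt L}$, the sum converges to $HX$ in mean square, uniformly in $t$ and $\nu$. Jensen's inequality in $u$ yields
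$$(L+2\sqrt L)^q\,\mathbb E|\Delta|^q\ge\mathbb E\Phi\Big(\int\Delta_u\,du\Big)\ge\mathcal R(X)-o(1).\qquad∎$$

Next, we construct processes whose Hilbert transform is hard to predict from the past.

**Lemma 11.** *The supremum of $\mathcal R(X)$ over such $[0,1]$-valued processes is at least $\mathbb E\Phi(Z)$.*

*Proof.* Fix $\ell>0$. Let $f(v)=(\ell v)^{-1/2}$ on $[1,e^\ell]$ and $f=0$ elsewhere. For a two-sided Brownian motion $W$, the Gaussian process $Y(v)=\int f(v-u)\,dW(u)$ is stationary with variance one. The part of $HY$ driven by the increments of $W$ after time $0$ is
$$\int_0^\infty g\,dW,\qquad g(u)=\int\frac{f(v)}{u+v}\,dv.$$
Its standard deviation $\sigma_\ell=\|g\|_2$ satisfies
$$\sigma_\ell\ge\langle g,f\rangle=\frac1\ell\int_0^\ell\!\!\int_0^\ell\frac{da\,db}{2\cosh((a-b)/2)},$$
and the right side tends to $\pi$ as $\ell\to\infty$.

Fix a small $\theta>0$ and let $k=\lceil\theta^{-3}\rceil$. Take independent copies $Y_1,\dots,Y_k$ of $Y$, and let $\mathcal F$ be generated by their Brownian increments before time $0$. Then $HY_j=P_j+\sigma_\ell N_j$, where $P_j$ is $\mathcal F$-measurable and the $N_j$ are standard Gaussians, independent of each other and of $\mathcal F$.

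Starting from $X_0=1/2$, define
$$X_j(v)=X_{j-1}(v)+\theta A_j(v)Y_j(\Omega_jv),\qquad A_j(v)=1[0<X_{j-1}(v)<1].$$
The frequencies $\Omega_j>0$ are chosen one after another, as in [1]. These processes are jointly stationary. They are mean-square continuous because $X_{j-1}(0)$ has no atom at $0$ or $1$.

The processes $A_j$ and $Y_j$ are independent. If their spectral measures are $m_A$ and $m_Y$, then
$$\big\|H\big(A_j(\cdot)Y_j(\Omega_j\cdot)\big)-A_j(0)HY_j\big\|_2^2=\pi^2\iint\big(\operatorname{sgn}(\omega+\Omega_j\omega')-\operatorname{sgn}\omega'\big)^2\,m_A(d\omega)\,m_Y(d\omega').$$
Since $m_Y$ has a density, this tends to zero as $\Omega_j\to\infty$. Choose $\Omega_j$ so that it is at most $k^{-2}$.

Let $X$ be $X_k$ clipped to $[0,1]$. Then $|X(0)-X_k(0)|\le\theta\max_j|Y_j(0)|$, whose mean-square norm is $O(\theta\sqrt{\ln k})$. By (10),
$$HX=P'+\theta\sigma_\ell\sum_{j=1}^kA_j(0)N_j+E_\theta,$$
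where $P'$ is $\mathcal F$-measurable and $\|E_\theta\|_2\to0$ as $\theta\to0$.

Given $\mathcal F$, the middle term is a centered Gaussian with variance $\sigma_\ell^2T_\theta$, where $T_\theta=\theta^2\sum_jA_j(0)$. Shifting a symmetric variable cannot decrease the mean of an even convex function. Hence
$$\mathcal R(X)\ge\mathbb E\Phi\big(\sigma_\ell\sqrt{T_\theta}\,N\big)-o(1)\qquad(\theta\to0).$$
The sequence $X_j(0)$ is a Gaussian random walk with step size $\theta$, started at $1/2$ and stopped on leaving $(0,1)$. Since $\theta^2k\to\infty$, Donsker's theorem shows that $T_\theta$ converges in law to $\tau_{\pi/2}/\pi^2$. Let $\theta\to0$ and then $\ell\to\infty$, using Fatou's lemma. ∎

Combine Lemmas 10 and 11, and let $\Phi$ increase to $|y|^q$. This proves Theorem 3. ∎

## C Proof of Theorem 4

**Part (I).** Run Algorithm 1 on $n'=\lfloor n/k\rfloor$ block averages, and let $\Lambda_0=\ln(n'/(3\ln n'))$. Then $\Lambda_0\le L$ and $\Lambda_0=(1-o(1))L$.

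For $z\ge1$, apply Lemma 9 with $\Phi(y)=\max(0,|y|-z+1)$. We have $\Pr(|Z|>y)\le(4/\pi)e^{-y}$, and the density of $\phi$ is at most $2/\pi$ for large $n$. Therefore
$$\Pr(|V|>z)\le\frac8\pi e^{1-z}.$$
This bound is trivial for $z<1$. By (1) and Lemma 1,
$$\Pr(|\Delta|>\epsilon)\le\Pr(|V|>\epsilon\Lambda_0-1)+\Pr(|\zeta|>1/\Lambda_0)\le\frac{8e^2}\pi e^{-\epsilon\Lambda_0}+2e^{-2L}\le21e^{-\epsilon\Lambda_0}.$$

**Part (II).** Use the patch process of Appendix A.2, with bits in place of signs, and with
$$\lambda([v,\infty))=\frac{1[v\le1]}8+\frac{1[v\le n]}{8\ln(en)\max(v,1)}.$$
Then $h(\infty)=\int_0^\infty\lambda([v,\infty))\,dv=1/4$. As before, condition on the old patches and the forecaster's randomness, and shift the stopping time to $0$.

Let $J=\lceil1/(32\epsilon)\rceil$, so that $J<1/(16\epsilon)$. Set $\eta=1/(2J+2)$ and $z=\ln(en)/J$. Call a new patch *heavy* if it covers $\nu$-mass at least $\eta$. First, we show that the expected number of heavy patches is at least $e^{-2z}/16$.

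**Case 1:** Some $s$ has $\nu_s\ge\eta$. Every patch born in $(s-1,s)$ with length at least one is heavy. The expected number of these is at least $1/8$.

**Case 2:** Every $s$ has $\nu_s<\eta$. Choose integers $0=q_0<\dots<q_{J+1}\le n$ greedily so that each interval $(q_{i-1},q_i]$ has mass in $[\eta,2\eta)$. Let $d_i=q_i-q_{i-1}$. A patch born in $(q_{i-1},q_i]$ that reaches $q_{i+1}$ is heavy. The expected number of these, summed over $i\le J$, is
$$\frac1{8\ln(en)}\sum_{i=1}^J\ln\Big(1+\frac{d_i}{d_{i+1}}\Big)\ge\frac{J\ln(1+n^{-1/J})}{8\ln(en)}\ge\frac{e^{-z}}{16z}\ge\frac{e^{-2z}}{16}.$$
The first inequality uses the convexity of $y\mapsto\ln(1+e^y)$ and $d_1/d_{J+1}\ge1/n$.

The number of heavy patches is Poisson, so one exists with probability at least $e^{-2z}/32$. Consider the earliest one. Given its birth time and length, the patches born later keep their original law, and they cover any given point with probability at most $1/4$. By Markov's inequality, the heavy patch remains visible on $\nu$-mass at least $\eta/2$ with probability at least $1/2$.

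On that event, condition on everything except the bit of this patch. The two possible values of $\langle\nu,x\rangle$ differ by at least $\eta/2$. At least one of them gives $|\Delta|\ge\eta/4\ge1/(16J)>\epsilon$. Thus
$$\Pr(|\Delta|>\epsilon)\ge\frac{e^{-2z}}{128}\ge\frac{(en)^{-64\epsilon}}{128}.$$
Averaging yields a fixed binary sequence with the same bound.

**Sequence length.** Part (I) gives $\ln n^*=O(\epsilon^{-1}\ln(1/\delta))$. For $\delta\le1/256$, part (II) gives $\ln(en^*)\ge\ln(1/\delta)/(512\epsilon)$. A single fair bit shows that $n^*\ge2$, so $\ln(en^*)\le3\ln n^*$. ∎

## D Proofs of Lemma 1 and Corollary 5

*Proof of Lemma 1.* Run the weighted forecaster on the block averages. When it outputs $\nu$, draw blocks $b_1,\dots,b_k$ independently from $\nu$. Keep its forecast, and output
$$S=\{(b_i-1)k+i:\ i\in[k]\}.$$
These times are distinct modulo $k$. Given $\nu$, the $k$ selected entries are independent, and the mean of their average is the $\nu$-weighted average of the blocks. Hoeffding's inequality bounds the deviation $\zeta$. ∎

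*Proof of Corollary 5.* For part (I), let $t_1<t_2<\cdots$ be the elements of $\mathcal T$. For the upper bounds, run a forecaster on the subsequence $(x_{t_i+1})_i$. If it stops after $i$ entries, stop at $t_{i+1}$ and output the corresponding set. For the lower bounds, use sequences that vanish up to $t_1$ and are constant on each of the $|\mathcal T|$ blocks that follow a permitted time. On these sequences, any forecaster acts as a weighted forecaster for length $|\mathcal T|$.

For part (II), we use the threshold argument of [9]. The forecast of Algorithm 1 is a convex combination of past entries, with coefficients that do not depend on the data. Output the distribution that gives these weights to the past entries. Its earth mover's distance from the empirical distribution on $S$ is $\int_0^1|\Delta(y)|\,dy$, where $\Delta(y)$ is the error on the sequence $(1[x_s\le y])_s$. Take expectations and apply the upper bound of Theorem 3 with $q=1$. ∎
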